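# A Short Proof That LP Relaxation of the Potts Labeling Problem Is as Hard as Any Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract**—Průša and Werner proved that linear programming with rational coefficients reduces in linear time to the LP relaxation of the attractive Potts labeling problem with three labels. We give a short self-contained proof. The linear program is rewritten as a system of equations $x+y=z$, and the Potts objective is written down from this system by one formula. Its correctness follows from the inequality $|a|\ge\pm a$, which replaces the gadget diagrams and gluing rules of the original proof. The quadratic-time reduction to planar problems follows as well. As in the original proof, coefficients are processed bit by bit and indices have unit cost. For suitable sparse encodings, the linear bound also holds on a multitape Turing machine with indices paid for.

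**Index Terms**—Potts model, uniform metric labeling, MAP inference, linear programming relaxation, linear-time reduction

## 1 Introduction

In the *Potts labeling problem*, each vertex of a graph chooses a label at a given cost, and each edge whose ends disagree pays a non-negative penalty. The problem is NP-hard for three labels and is often approached through its linear programming (LP) relaxation [2], [3]. One might expect this very special linear program to be easier than a general one. Průša and Werner [1, Theorem 4] showed that it is not: every linear program reduces to it in linear time. This strengthened their earlier result for arbitrary pairwise costs [4].

Their proof turns rational coefficients into integers and integers into $\{-1,0,1\}$, and then scales the system by a vertex bound taken from [4]. The result is assembled in the local marginal polytope from six gadgets, each a reparameterized Potts problem defined by a diagram. The same authors later gave nearly linear-time reductions to many other LP relaxations, including that of multiway cut, passing through equations with at most three variables [5], [6]. Related reductions are known for two-commodity flow [7], [8] and three-way transportation problems [9].

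In this article, we prove the theorem of [1] more simply (Theorem 6). The output again has three labels, integer unary costs, and all Potts weights equal to 2. All arithmetic is finished before any Potts problem appears, so that only equations $x+y=z$ remain and the scale factor is found by counting them (Section 3). The Potts objective is then one explicit sum of non-negative terms (Section 4). The only results used without proof are LP duality and two textbook facts about vertices.

The same construction gives the polyhedral and planar versions of the theorem (Theorems 7 and 8). Time is counted as in the proof in [1], with indices at unit cost; Theorem 9 removes this convention for specified sparse encodings. The use of duality, binary expansion and scaling follows [1]. Section 6 separates what is inherited from what is changed.

## 2 LP Relaxation of Potts Problem

A Potts problem with labels $\{1,2,3\}$ consists of a graph $(V,E)$ of *objects* and *object pairs*, unary costs $g_u\in\mathbb{Q}^3$, and weights $h_{uv}\ge0$. Let $\Delta$ be the set of non-negative vectors in $\mathbb{R}^3$ whose components sum to 1. The LP relaxation [2] is

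$$\min_{\mu\in\Delta^V}\ \sum_{u\in V}\langle g_u,\mu_u\rangle+\sum_{\{u,v\}\in E}\tfrac12h_{uv}\|\mu_u-\mu_v\|_1. \tag{1}$$

We always take $h_{uv}=2$. Thus we may use as the objective any linear function of $\mu$ plus a sum of distances $\|\mu_u-\mu_v\|_1$ over distinct pairs.

The relaxation over the local marginal polytope has the same optimal value and the same optimal vectors $\mu_u$. There, a pair pays $h_{uv}$ times the off-diagonal mass of a joint distribution with marginals $\mu_u,\mu_v$. The largest possible diagonal has entries $\min\{\mu_u(k),\mu_v(k)\}$, which leaves mass $\frac12\|\mu_u-\mu_v\|_1$ off the diagonal. The reductions below therefore apply to both forms.

## 3 Input Polyhedron

We start from a polyhedron

$$P=\{\,\mathbf{x}\in\mathbb{R}^n\mid \mathbf{A}\mathbf{x}\ge\mathbf{0},\ x_1=1,\ \mathbf{x}\ge\mathbf{0}\,\}, \tag{2}$$

where $\mathbf{A}$ is rational and has no zero row and, except possibly the first, no zero column. Any linear system takes this form after we multiply its constant terms by $x_1$, split each equation into two inequalities, and write each free variable as a difference of two non-negative ones.

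The *size* of a non-zero coefficient $\pm p/q$, with $p,q$ positive integers, is $\log_2(pq+1)$. The input size $N$ is the total size of the non-zero coefficients, and *linear time* means $O(N)$ steps. A step is a bit operation on a coefficient, or an operation on an index or counter. This is the accounting of the proof in [1], which leaves indices out of the input size and charges constant time per created object. We return to indices in Section 5.4.

### 3.1 From Inequalities to Additions

An *addition* is an equation $x_u+x_v=x_w$ with $w\notin\{u,v\}$. If $u=v$, we call it a *doubling*. All variables in this section are non-negative.

**Lemma 1.** *One can construct in linear time a system of $O(N)$ additions, in $x_1,\dots,x_n$ and new variables, whose non-negative solutions project onto $\{\,\mathbf{x}\ge\mathbf{0}\mid\mathbf{A}\mathbf{x}\ge\mathbf{0}\,\}$.*

**Proof.** A comparison $y\le z$ is the addition $y+d=z$ with a new variable $d$. An equality is two comparisons.

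A multiple $py$, for a positive integer $p$, is formed by Horner's rule. Start with $y$, and for each binary digit of $p$ after the leading one, double the current variable and then add $y$ if the digit is 1. Each result is a new variable. To force a new variable $t$ to equal $(p/q)y$, form $py$ and $qt$ and equate them. The work is linear in the size of $p/q$.

Now let $a_1y_1+\dots+a_ry_r\ge0$ be a row of the system, with zero terms omitted. Form $t_i=|a_i|y_i$, take new variables $s_0,\dots,s_r$, and impose

$$s_{i-1}+t_i=s_i\quad\text{if }a_i>0,\qquad\qquad s_i+t_i=s_{i-1}\quad\text{if }a_i<0.$$

These additions say that $s_i=s_0+a_1y_1+\dots+a_iy_i$. They do not restrict $y_1,\dots,y_r$, because a large $s_0$ makes every $s_i$ non-negative. The row is then the comparison $s_0\le s_r$. □

**Example 1.** The inequality $\frac52x_2-x_1\ge0$ becomes

$$\begin{gathered}x_2+x_2=z_1,\quad z_1+z_1=z_2,\quad z_2+x_2=z_3,\quad t_1+t_1=z_4,\quad z_3=z_4,\\ t_2=x_1,\quad s_0+t_1=s_1,\quad s_2+t_2=s_1,\quad s_0\le s_2.\end{gathered}$$

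### 3.2 Scaling

Take any system of additions with the projection property of Lemma 1, together with the equation $x_1=1$. Let $m$ be the total number of equations and put $M=4^m$. Append $2m$ doublings to obtain a variable $x_*=Mx_1$, and replace $x_1=1$ by $x_*=1$.

Let $S$ be the set of solutions of this final system with all variables in $[0,1]$. Define $\sigma(\mathbf{x})=M(x_1,\dots,x_n)$.

We use two standard facts [10]. A non-empty polyhedron in the non-negative orthant has a vertex. At a vertex of $\{\,\mathbf{z}\ge\mathbf{0}\mid\mathbf{B}\mathbf{z}=\mathbf{d}\,\}$, the columns of $\mathbf{B}$ belonging to non-zero coordinates are linearly independent.

**Lemma 2.** *The set $\sigma(S)$ is contained in $P$ and contains every vertex of $P$. In particular, $S\ne\emptyset$ if and only if $P\ne\emptyset$.*

**Proof.** Let $Q$ be the polyhedron of non-negative solutions of the $m$ equations, so that $Q$ projects onto $P$. Additions are homogeneous, and the appended variables take the values $2/M,4/M,\dots,1$. Hence $\sigma(S)$ is the projection of those points of $Q$ whose coordinates are all at most $M$. The points of $Q$ above a vertex of $P$ form a non-empty face, which contains a vertex of $Q$. So it suffices to bound the vertices of $Q$ by $M$.

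By Cramer's rule, a non-zero coordinate of a vertex of $Q$ is, up to sign, a ratio of two minors of the augmented matrix of the $m$ equations. The denominator is a non-zero integer. Each row of the matrix has $\ell_1$-norm at most 3, and the absolute value of a determinant is at most the product of the $\ell_1$-norms of its rows. The coordinate is therefore at most $3^m\le M$. □

## 4 Encoding by Potts Problem

We now represent $S$ by the zeros of a non-negative objective of the form (1).

### 4.1 One Object Pair

Let $k,\ell,r$ be the three labels in any order. For $\alpha,\beta\in\Delta$, write $\delta=\alpha-\beta$ and define

$$T_{k\ell}(\alpha,\beta)=\|\delta\|_1+\delta(\ell)-\delta(r)+\alpha(\ell). \tag{3}$$

This is one distance plus a linear function with integer coefficients.

**Lemma 3.** *We have $T_{k\ell}(\alpha,\beta)\ge0$, with equality if and only if $\alpha(k)=\beta(k)$ and $\alpha(\ell)=0$.*

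**Proof.** All four summands in

$$T_{k\ell}(\alpha,\beta)=|\delta(k)|+\alpha(\ell)+\big(|\delta(\ell)|+\delta(\ell)\big)+\big(|\delta(r)|-\delta(r)\big) \tag{4}$$

are non-negative. If the first two vanish, then $\delta(\ell)=-\beta(\ell)\le0$, and $\delta(r)=-\delta(\ell)\ge0$ because the components of $\delta$ sum to zero. So the last two vanish as well. □

### 4.2 Encoding

Create an object $u$ for each variable $x_u$ of the system defining $S$, and two objects $e,e'$ for each addition $e$. The objective is

$$\begin{aligned}F(\mu)=\mu_*(2)+\mu_*(3)+\sum_{e:\ x_u+x_v=x_w}\Big[\,&T_{12}(\mu_u,\mu_e)+T_{32}(\mu_w,\mu_e)\\ &+T_{32}(\mu_v,\mu_{e'})+T_{21}(\mu_{e'},\mu_e)\,\Big].\end{aligned} \tag{5}$$

Since $u\ne w$, no object pair occurs twice. Hence $F$ has the form (1), with all weights equal to 2 and integer unary costs. Writing it down takes constant time per variable and per addition. Fig. 1 illustrates one bracket.

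```
 u (x_u, 0, 1-x_u) --1-- e  (x_u, x_v, 1-x_w) --3-- w (x_w, 0, 1-x_w)
                         |
                         2
                         |
 v (x_v, 0, 1-x_v) --3-- e' (0, x_v, 1-x_v)
```

Fig. 1. The addition $x_u+x_v=x_w$. Each pair is marked with the label on which its two vectors agree.

**Lemma 4.** *We have $F\ge0$ on $\Delta^V$, and the projection $x_u=\mu_u(1)$ maps the zeros of $F$ onto $S$.*

**Proof.** By Lemma 3, every term of (5) is non-negative. Put $x_u=\mu_u(1)$ for each variable. The first two terms vanish if and only if $x_*=1$. By Lemma 3 again, the bracket of $e$ vanishes if and only if

$$\begin{gathered}\mu_i=(x_i,\,0,\,1-x_i)\quad\text{for }i\in\{u,v,w\},\\ \mu_{e'}=(0,\,x_v,\,1-x_v),\qquad \mu_e=(x_u,\,x_v,\,1-x_w).\end{gathered} \tag{6}$$

The components of this $\mu_e$ sum to 1 exactly when $x_u+x_v=x_w$. Thus every zero of $F$ gives a point of $S$. Conversely, for $\mathbf{x}\in S$, formulas (6) applied to all variables and additions define a point of $\Delta^V$ at which $F=0$. □

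## 5 Obtained Reductions

The main theorem is proved in Section 5.1. The remaining subsections are supplements.

### 5.1 Reduction from LF and LP

The *linear feasibility* (LF) problem is to find a point of the polyhedron (2) or report that it is empty.

**Theorem 5.** *There is a linear-time reduction from LF to the LP relaxation of the three-label Potts problem.*

**Proof.** Construct $S$ and then $F$. This takes linear time because $m=O(N)$. By Lemmas 2 and 4, $\min F=0$ if and only if $P\ne\emptyset$. In that case, every minimizer $\mu$ gives the point $M(\mu_1(1),\dots,\mu_n(1))\in P$. □

**Theorem 6.** *Linear programming reduces in linear time, in the sense of Section 3, to the LP relaxation of the three-label Potts problem. Precisely, from a rational linear program of size $N$ one constructs in $O(N)$ steps an integer $m$ and a Potts problem with integer unary costs and all weights equal to 2, such that:*

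1. *the optimal value of (1) is zero if and only if the linear program has an optimal solution;*
2. *in that case, every minimizer of (1) yields an optimal solution by keeping prescribed coordinates and scaling them by $4^m$.*

**Proof.** Write the program as $\min\{\,\langle\mathbf{c},\mathbf{x}\rangle\mid\mathbf{A}\mathbf{x}\ge\mathbf{b},\ \mathbf{x}\ge\mathbf{0}\,\}$. By the duality theorem [10], $\mathbf{x}$ is optimal if and only if there are $\tau$ and $\mathbf{y}$ with

$$\mathbf{A}\mathbf{x}\ge\tau\mathbf{b},\quad \mathbf{A}^T\mathbf{y}\le\tau\mathbf{c},\quad \langle\mathbf{c},\mathbf{x}\rangle\le\langle\mathbf{b},\mathbf{y}\rangle,\quad \tau=1,\quad \mathbf{x},\mathbf{y}\ge\mathbf{0}. \tag{7}$$

This system has the form (2) in the variables $(\tau,\mathbf{x},\mathbf{y})$, and each input coefficient appears in it twice. Apply the reduction of Theorem 5. □

To tell an infeasible program from an unbounded one, apply Theorem 5 to its constraints alone.

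### 5.2 Polyhedral Interpretation

The *relaxed Potts polytope* of [1] consists of the pairs $(\mu,\nu)\in\Delta^V\times[0,1]^E$ with $\|\mu_u-\mu_v\|_1\le2\nu_{uv}$ for all $\{u,v\}\in E$. We recover [1, Theorem 5].

**Theorem 7.** *If the polyhedron (2) is non-empty and bounded, it is obtained by erasing coordinates and scaling from a face of a three-label relaxed Potts polytope, whose description can be computed in linear time.*

**Proof.** Replace each distance in $F$ by $2\nu_{uv}$. The resulting linear function attains its minimum over the polytope on a face, and erasing $\nu$ maps this face onto the zeros of $F$. By Lemma 4, the face projects onto $S$. The set $\sigma(S)\subseteq P$ is convex and contains all vertices of the polytope $P$, so it equals $P$. □

### 5.3 Reduction to Planar Potts Problem

Join each addition to its three variables, using a double edge for a doubling. The graph of (5) is a subdivision of this *incidence graph*. Crossings can therefore be removed among the additions, before the Potts problem is built. This gives [1, Theorem 9]. We use a three-equation crossover that also appears in [11].

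**Theorem 8.** *The Potts problem in Theorem 6 can be made planar, with time and size $O(N^2)$.*

**Proof.** Take the additions that Lemma 1 produces from (7). List the edges of their incidence graph grouped by variables, and reorder them by swaps of neighbors until they are grouped by additions. Drawing the swaps from left to right gives, in time $O(N^2)$, a drawing with $O(N^2)$ crossings.

Cut the edges at the crossings. A piece that touches a variable keeps that variable, and every other piece gets a new one. Each addition now uses the variables of the pieces that reach it. At a crossing whose pieces carry $y,z,y',z'$ in cyclic order, create a variable $s$ and the additions

$$y+z=s,\qquad z+y'=s,\qquad y'+z'=s.$$

They can be satisfied exactly when $y'=y$ and $z'=z$. They are drawn without crossings by placing $s$ in the middle and each addition between its two summands.

The new system has a planar incidence graph and retains the projection property of Lemma 1. Apply Sections 3.2 and 4 to it. The chain of doublings is attached at a single variable, so it preserves planarity. □

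### 5.4 Cost of Indices

If $\Theta(N)$ objects are given binary names, the output has $\Theta(N\log N)$ bits, here as in [1]. A linear bound that pays for every bit thus depends on the encodings. We fix the following ones.

- The input lists the non-zeros of $\mathbf{A}$ by rows and also by columns, with $b_i$ stored at row $i$ and $c_j$ at column $j$. Each non-zero carries its indices in binary.
- The output is a list of cost functions to be summed. An object is referred to either by the index of an input variable of (7) or by the number of objects created after it so far.

**Theorem 9.** *With these encodings, a multitape Turing machine constructs a Potts problem with the properties in Theorem 6 in time linear in the length of the input.*

**Proof.** Two passes over the input list the inequalities (7) term by term. While processing a term $a_iy_i$, the construction of Lemma 1 keeps at most six variables for further use: $s_0$, the latest partial sum, $y_i$, $t_i$, and the current multiples of $y_i$ and $t_i$. Using equalities, copy $y_i$ to a new variable when the term is reached, and replace all kept variables by new copies after each digit and each term. Lemma 1 remains valid with a larger constant.

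Every reference now goes back a bounded distance, except in the first copy of $y_i$, whose index is taken from the input. In the chain of doublings of Section 3.2, each doubling after the first refers to the previous result, and $m$ is counted in unary on a work tape. By (5), each addition yields a fixed list of cost functions. So the machine makes $O(1)$ moves per input bit. □

## 6 Concluding Remarks

The proof of Theorem 6 consists of Lemmas 1–4 and the system (7). Several of its ideas are inherited. The passage to feasibility, the equation $qt=py$, and scaling by repeated doubling are in [1], which credits [9] for binary expansion. Equations with three variables serve as an intermediate problem in [5], [6]. The function (3) is a closed form of a reparameterized Potts pair. The relation it enforces is that of the gadget ADD1 of [1], and the three pairs at $e$ play the role of the gadget ADD.

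Compared with [1], three things have been removed.

- *The gadget library.* Every variable is stored at label 1 of one object, which is shared by all additions that use it. No general mechanism for permuting labels, copying or gluing is needed. The identity (4) does the whole verification, without pairwise pseudomarginals or diagrams.
- *The separate arithmetic stages.* Lemma 1 replaces the two transformations of coefficients and the assembly of long sums inside the Potts problem.
- *The imported vertex bound and the overflow checks.* Every intermediate quantity is a variable before scaling takes place, so the single bound $3^m$ covers them all. This includes the sums at crossings, which need an extra scaling in [1].

We have not compared (5) in detail with the multiway cut constructions of [5], [6]. The questions left open in [1], on reductions to the dual relaxation and on preserving approximation ratios, are not addressed here.
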